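\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsthm,amsmath,mathrsfs,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{problem}{Problem}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\EMA}{E_{\mathrm{MA}}}
\newcommand{\SMA}{\Sigma_{\mathrm{MA}}}
\newcommand{\SPA}{\Sigma_{\mathrm{PA}}}

\title{\Large \bf A Short Correctness Proof for Motion Planning\\
with Safe-by-Design Motion Primitives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
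We give a short proof of the main theorem of Vukosavljev, Kroeze, Schoellig,
and Broucke on motion planning with feedback motion primitives. The theorem
concerns a control system that is invariant under output translations, together
with primitives on a grid of boxes that meet their design conditions. It states
that a discrete policy whose runs all reach the goal yields a hybrid controller
solving the continuous reach-avoid problem. Our proof is a single backward
induction along the policy, and the only outside fact it needs is existence and
uniqueness for Lipschitz differential equations. We assume, as the original
construction does tacitly, that the policy supplies a successor for every event
that can occur. We show that the controller is undefined otherwise, that the
theorem is false if this condition is dropped, and that the condition is
automatic for the integrator primitives of the original paper.
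\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper revisits the correctness of the hierarchical motion planner of
Vukosavljev, Kroeze, Schoellig, and Broucke \cite{VKSB19}. Their planner applies
to systems whose dynamics are unchanged by translations of the output. It covers
the free space by congruent boxes, designs a few feedback laws, called
\emph{motion primitives}, on one box, and lets a discrete \emph{control policy}
choose a new primitive whenever the output passes into another box. Their main
result \cite[Theorem~V.1]{VKSB19} says that, under local conditions on the
primitives, success of the policy on a finite graph implies success of the
physical system.

The proof in \cite{VKSB19} works forward in time. It introduces hybrid time
domains and executions of an auxiliary hybrid automaton, whose state is reset
into the reference box at each transition. A first lemma shows that this
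automaton is non-blocking, by a criterion from \cite{LYG99}. A second lemma
builds an execution and a matching discrete run by induction. A third, whose
proof is omitted there, translates trajectories. A further induction then undoes
the accumulated resets to recover the physical trajectory.

We work backward from the goal and stay in physical coordinates. If the
controller succeeds from every successor of a discrete state, then it succeeds
from that state too, because one primitive safely delivers the system to one of
those successors. The policy has no infinite runs from its initial states, so
this step is the whole proof. It examines at most one switch, and it yields
existence, uniqueness, safety, and arrival together.

We make two contributions. First, we prove the theorem in this way, for the same
systems, primitives, and initial conditions as in \cite{VKSB19}, and without
using any lemma of that paper. Second, we make explicit a condition that
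\cite{VKSB19} uses without stating it: every event that a primitive can produce
must have a successor under the policy. This is exactly the condition for the
controller to be defined, so it excludes no case in which that controller
exists. A three-box example shows that the theorem is false without it.

Section~\ref{sec:lit} discusses earlier work. Sections~\ref{sec:prob}
and~\ref{sec:method} recall the problem and the framework.
Section~\ref{sec:main} states and proves the theorem. Sections~\ref{sec:events}
and~\ref{sec:integrator} examine the condition on events and are not needed for
the proof. Section~\ref{sec:conclusion} concludes.

\textbf{Notation.} The symbol $\circ$ denotes the entrywise product of vectors.
For a set $A$ and a vector $v$, we put $A+v=\{w+v \mid w\in A\}$. Numbered items
of \cite{VKSB19}, and all our comments on it, refer to its arXiv text.

\section{Related Literature}
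\label{sec:lit}

The ideas behind our argument are classical, and we group their sources by
theme.

\subsection{Motion Primitives}

Maneuver automata for systems with symmetries are due to Frazzoli, Dahleh, and
Feron \cite{FRAZ05}. The feedback version on a grid was introduced in
\cite{VKBS17}, without a correctness theorem. It was extended to several levels
in \cite{VSB19}, where proofs are deferred. The only proof of the theorem that
we have seen is the one in \cite{VKSB19}. The framework is also the subject of
the thesis \cite{VUK19}, with whose text we have not made a comparison.

\subsection{Sequential Composition}

Reasoning backward from the goal is the preimage backchaining of
Lozano-P\'erez, Mason, and Taylor \cite{LMT84}. Burridge, Rizzi, and Koditschek
\cite{BRK99} applied it to feedback controllers, each of which brings the state
into the domain of the next; see also \cite{MT17}. This is the idea closest to
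our proof. Induction over a relation with no infinite chains is likewise a
standard way to prove termination \cite{FLO67}. We claim neither principle as
new. Our observation is that they apply directly here, so that the theory of
hybrid executions can be left out.

\subsection{Formal Methods}

Habets, Collins, and van Schuppen \cite{HCS06} synthesize controllers for
piecewise-affine hybrid systems by combining control to a facet with discrete
dynamic programming. Feedback refinement relations \cite{RWR17} give a general
way to transfer controllers from an abstraction to a plant. Our condition on
events is an instance of controllability in supervisory control, and the pruning
in Remark~\ref{rem:prune} is borrowed from that subject \cite{WR87}.

\section{Problem Statement}
\label{sec:prob}

The problem and all definitions up to the statement of the theorem are those of
\cite{VKSB19}, in lighter notation. The plant is
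\begin{equation}
\label{eq:sys}
\dot x=f(x,u),\qquad y=h(x),
\end{equation}
with $x\in\RR^n$, $u\in\RR^\mu$, and $y\in\RR^p$.

\begin{problem}[Reach-Avoid]
\label{prob:ra}
Let $\emptyset\neq\cG\subset\cP\subset\RR^p$. Construct a feedback controller
and a set $\cX_0\subset\RR^n$ such that every closed-loop trajectory starting in
$\cX_0$ has the following properties.
\begin{itemize}
\item[(i)] \textbf{Avoid}: $y(t)\in\cP$ for all $t\ge0$.
\item[(ii)] \textbf{Reach}: $y(t)\in\cG$ for all sufficiently large $t$.
\end{itemize}
\end{problem}

\begin{assum}
\label{as:sym}
The output consists of distinct state coordinates,
$h(x)=(x_{o(1)},\dots,x_{o(p)})$. Let $h_o^{-1}:\RR^p\to\RR^n$ be the linear map
that places a vector in these coordinates and zeros in the others. Then
$f(x+h_o^{-1}(y),u)=f(x,u)$ for all $x$, $y$, and $u$.
\end{assum}

\section{Modular Framework}
\label{sec:method}

\subsection{Output Transition System}

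Fix $d\in\RR^p$ with positive entries. Let $Y^*=\prod_{i=1}^p[0,d_i]$ and
$\Sigma=\{-1,0,1\}^p$. For $l\in\ZZ^p$ put
\[
Y_l:=Y^*+d\circ l,\qquad a_l:=h_o^{-1}(d\circ l).
\]
Thus $a_{l+\sigma}=a_l+a_\sigma$ and $h(z+a_l)=h(z)+d\circ l$.

\begin{defn}
An \emph{output transition system} (OTS) consists of finite sets
$\emptyset\ne L^g\subset L\subset\ZZ^p$ such that $Y_l\subset\cP$ for $l\in L$
and $Y_l\subset\cG$ for $l\in L^g$. Its edges are the triples
$(l,\sigma,l+\sigma)$ with $\sigma\in\Sigma\setminus\{0\}$ and
$l,\,l+\sigma\in L$.
\end{defn}

\subsection{Maneuver Automaton}

\begin{defn}
A \emph{maneuver automaton} (MA) consists of a finite set $M$ of motion
primitives, a set of edges $\EMA\subset M\times\Sigma\times M$, and the
following data.
\begin{itemize}
\item Each $m\in M$ has a feedback $u_m$ for which $f(\cdot,u_m(\cdot))$ is
globally Lipschitz. We write $\phi_m(t,z)$ for the flow of this vector field.
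\item Each $m\in M$ has a bounded \emph{invariant} $I(m)\subset h^{-1}(Y^*)$.
\item Each edge $e=(m,\sigma,m')$ has a non-empty \emph{guard}
$g_e\subset I(m)$. On $g_e$, the output satisfies $y_i=0$ if $\sigma_i=-1$ and
$y_i=d_i$ if $\sigma_i=1$. The \emph{reset} of $e$ is $z\mapsto z-a_\sigma$.
\end{itemize}
The labels of the edges leaving $m$ are its \emph{events}. They form the set
$\SMA(m)$.
\end{defn}

The next assumption is \cite[Assumption~IV.1]{VKSB19}, with the same numbering.

\begin{assum}
\label{as:mp}
For every $m\in M$:
\begin{itemize}
\item[(i)] $0\notin\SMA(m)$.
\item[(ii)] The guard of an edge $(m,\sigma,m')$ does not depend on $m'$. We
denote it by $g(m,\sigma)$.
\item[(iii)] Distinct events of $m$ have disjoint guards.
\item[(iv)] If $(m,\sigma,m')\in\EMA$, then $g(m,\sigma)-a_\sigma$ meets no
guard of $m'$.
\item[(v)] If $(m,\sigma,m')\in\EMA$, then $g(m,\sigma)-a_\sigma\subset I(m')$.
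\item[(vi)] If $\SMA(m)=\emptyset$, then $\phi_m(t,z)\in I(m)$ for all
$z\in I(m)$ and $t\ge0$.
\item[(vii)] If $\SMA(m)\ne\emptyset$, then each $z\in I(m)$ has a unique pair
$(\sigma,T)\in\SMA(m)\times[0,\infty)$ with $\phi_m([0,T],z)\subset I(m)$ and
$\phi_m(T,z)\in g(m,\sigma)$.
\end{itemize}
\end{assum}

\subsection{Product Automaton}

\begin{defn}
The states of the \emph{product automaton} (PA) are the pairs
$q=(l,m)\in L\times M$ such that $(l,\sigma,l+\sigma)$ is an OTS edge for every
$\sigma\in\SMA(m)$. There is a PA edge labelled $\sigma$ from the state $(l,m)$
to the state $(l',m')$ when $(l,\sigma,l')$ is an OTS edge and
$(m,\sigma,m')\in\EMA$. The labels of the PA edges leaving $q$ form the set
$\SPA(q)\subset\SMA(m)$.
\end{defn}

\subsection{High-Level Plan}

An \emph{admissible control policy} $c$ selects, for each PA state $q=(l,m)$ and
each $\sigma\in\SPA(q)$, a primitive $c(q,\sigma)$ such that a PA edge labelled
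$\sigma$ leads from $q$ to $(l+\sigma,c(q,\sigma))$. We call the latter state
the \emph{$\sigma$-successor} of $q$. A \emph{run} is a sequence of PA states,
each a successor of the one before, which is infinite or ends at a state with no
successor. No optimality of $c$ is assumed.

\section{Main Results}
\label{sec:main}

Fix an admissible policy $c$. The final and the initial PA states are
\begin{align*}
Q^f&:=\{(l,m)\in L^g\times M\mid \SMA(m)=\emptyset\},\\
Q^0&:=\{q\mid \text{every run from $q$ meets $Q^f$}\}.
\end{align*}
For $q=(l,m)$ let $I_q:=I(m)+a_l$, so that $h(I_q)\subset Y_l\subset\cP$. The
initial conditions are
\begin{equation}
\label{eq:X0}
\cX_0:=\bigcup_{q\in Q^0}I_q .
\end{equation}

The controller stores a PA state, initialized at any $q\in Q^0$ with
$x(0)\in I_q$. While it stores $q=(l,m)$, it applies
\begin{equation}
\label{eq:u}
u(x,q):=u_m(x-a_l).
\end{equation}
As soon as $x-a_l$ lies in a guard $g(m,\sigma)$, it \emph{switches}, replacing
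$q$ by its $\sigma$-successor. The state $x$ does not jump. This instruction
presupposes that the successor exists, so we call the controller
\emph{well defined} if
\begin{equation}
\label{eq:wd}
\SPA(q)=\SMA(m)\quad\text{for all }q=(l,m)\in Q^0 .
\end{equation}
The paper \cite{VKSB19} takes \eqref{eq:wd} for granted, both in describing the
controller and in proving its Lemma~V.2. In each place it passes from an
arbitrary event of $m$ to a next PA state.

\begin{theorem}
\label{thm:main}
Let the system \eqref{eq:sys} satisfy Assumption~\ref{as:sym}. Take an OTS for
$\cP$ and $\cG$, an MA satisfying Assumption~\ref{as:mp}, and an admissible
policy on their PA. If the controller is well defined, then \eqref{eq:X0} and
\eqref{eq:u} solve Problem~\ref{prob:ra}. More precisely, every $q\in Q^0$ has
the following property.
\begin{itemize}
\item[$(*)$] For each $x_0\in I_q$, the closed-loop trajectory from $(q,x_0)$
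exists for all $t\ge0$, is unique, switches finitely often, and satisfies Avoid
and Reach.
\end{itemize}
\end{theorem}

The proof first reduces $(*)$ to a state whose successors already satisfy it,
and then follows one primitive.

\begin{proof}
A final state has no successor, so it can occur in a run only as the last term.
Hence $q\in Q^0$ exactly when every run from $q$ is finite and ends in $Q^f$. It
follows that successors of states in $Q^0$ are in $Q^0$, and that a state in
$Q^0$ with no successor is final.

Suppose $(*)$ fails at some state of $Q^0$. Move to a successor at which it also
fails, for as long as there is one. No run from $Q^0$ is infinite, so we stop at
a state $q=(l,m)\in Q^0$ that violates $(*)$ although all its successors satisfy
it. We obtain a contradiction by verifying $(*)$ at $q$.

Let $x_0=z+a_l$ with $z\in I(m)$. Up to the first switch,
Assumption~\ref{as:sym} turns the closed-loop equation for $w=x-a_l$ into
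\[
\dot w=f(w+a_l,u_m(w))=f(w,u_m(w)),
\]
so its unique solution is $x(t)=\phi_m(t,z)+a_l$.

If $\SMA(m)=\emptyset$, no switch occurs, and (vi) keeps $x(t)$ in $I_q$
forever. Having no successor, $q$ is final. Thus
$y(t)\in Y_l\subset\cG\subset\cP$ for all $t\ge0$, and $(*)$ holds.

Otherwise take $(\sigma,T)$ from (vii). On $[0,T]$ we have $x(t)\in I_q$, hence
$y(t)\in\cP$. Since the pair is unique, no guard is met before time $T$, and
only $g(m,\sigma)$ is met at time $T$. By \eqref{eq:wd}, the controller then
switches to a successor $q'=(l+\sigma,m')$, where $(m,\sigma,m')\in\EMA$. By (v),
\[
x(T)-a_{l+\sigma}=\phi_m(T,z)-a_\sigma\in I(m'),
\]
that is, $x(T)\in I_{q'}$. From time $T$ on, the trajectory is the one starting
at $(q',x(T))$. Since $q'$ satisfies $(*)$, so does $q$.
\end{proof}

\begin{remark}
The proof makes no appeal to conditions (i), (iii), and (iv), to the boundedness
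of the invariants, or to the position of the guards on faces. It allows $T=0$.
Chattering and Zeno behavior need no separate treatment, because finiteness of
the number of switches is part of $(*)$.
\end{remark}

\begin{remark}
The executions in \cite{VKSB19} are permitted, rather than required, to switch
on a guard. This gives the same closed loop. By the uniqueness in (vii), they
cannot switch before $T$. Nor can they remain in $I(m)$ until a time $T'>T$
without switching, since (vii) applied at $\phi_m(T',z)$ would give a second
pair for $z$.
\end{remark}

\section{Events Without Successors}
\label{sec:events}

Condition \eqref{eq:wd} is necessary for the conclusion of
Theorem~\ref{thm:main}. Suppose $q=(l,m)\in Q^0$ and
$\sigma\in\SMA(m)\setminus\SPA(q)$. Guards are non-empty, so we may start at
$(q,z+a_l)$ with $z\in g(m,\sigma)\subset I(m)$. The event $\sigma$ occurs at
once, and no PA edge from $q$ carries that label. The closed loop is therefore
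undefined.

The condition does not follow from the other hypotheses. The definition of a PA
state guarantees that each event leads to a feasible box, but not that some
permitted primitive can be used in that box. When none can, the event disappears
from the PA and is invisible to the runs that define $Q^0$. The next example
shows that no extension of the controller can remedy this in general.

\begin{example}
Let
\[
\dot x_1=x_2u-1,\qquad \dot x_2=0,\qquad y=x_1,
\]
which satisfies Assumption~\ref{as:sym}. Take $d=1$, $\cP=[0,3]$, $\cG=[2,3]$,
$L=\{0,1,2\}$, and $L^g=\{2\}$. There are two primitives:
\begin{align*}
u_{\sA}&=2, & I(\sA)&=[0,1]\times\{0,1\},\\
u_{\sH}&=1, & I(\sH)&=[0,1]\times\{1\}.
\end{align*}
The MA edges are $(\sA,1,\sH)$ with guard $\{(1,1)\}$ and $(\sA,-1,\sA)$ with
guard $\{(0,0)\}$.

Both closed-loop vector fields are affine, and conditions (i)--(iii) are
immediate. The resets send the two guards to $(0,1)\in I(\sH)$ and
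$(1,0)\in I(\sA)$. Neither point is in a guard, which gives (iv) and (v). Every
point of $I(\sH)$ is at rest under $\sH$, which gives (vi). For $\sA$, condition
(vii) holds with $(\sigma,T)=(1,1-z_1)$ if $z_2=1$, and with
$(\sigma,T)=(-1,z_1)$ if $z_2=0$.

The PA states are $(1,\sA)$ and the three pairs $(l,\sH)$. The only PA edge
leads from $(1,\sA)$ to the final state $(2,\sH)$. The event $-1$ is lost
because $(0,\sA)$ is not a PA state. So $(1,\sA)\in Q^0$ for every admissible
policy, and $(3/2,0)\in\cX_0$. From this point, however, $y(t)=3/2-t$ for
\emph{every} input. The output leaves $\cP$ and never enters $\cG$.
\end{example}

\begin{remark}
\label{rem:prune}
Condition \eqref{eq:wd} can always be enforced before planning, in the manner of
\cite{WR87}. Repeatedly delete any PA state $q=(l,m)$ with
$\SPA(q)\ne\SMA(m)$, together with its edges, and recompute $\SPA$. Final states
are never deleted, and every admissible policy on the remaining graph satisfies
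\eqref{eq:wd}. The proof of Theorem~\ref{thm:main} applies verbatim, with $Q^0$
computed in that graph.
\end{remark}

\section{Motion Primitives for Integrator Systems}
\label{sec:integrator}

The applications in \cite{VKSB19} are not affected by the example. They use the
$p$-fold parallel composition of three double integrator primitives, Backward,
Hold, and Forward, which we encode as $-1$, $0$, and $1$. For one output, the MA
edges are $(s,s,s)$ and $(s,s,0)$ with $s=\pm1$. In an edge of a composition, at
least one factor takes one of its own edges. Any other factor takes an idle step
with label $0$, and such a step may always keep the current primitive. Hence
$M=\{-1,0,1\}^p$, and:
\begin{itemize}
\item[(a)] the events of $m$ are the vectors $\sigma\ne0$ with
$\sigma_i\in\{0,m_i\}$ for all $i$;
\item[(b)] $(m,\sigma,m-\sigma)\in\EMA$ for each event $\sigma$ of $m$.
\end{itemize}
The edge in (b) puts on Hold each coordinate that has just crossed a face. The
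following lemma is proved in the appendix.

\begin{lemma}
\label{lem:int}
If an MA with $M=\{-1,0,1\}^p$ satisfies (a) and (b), then \eqref{eq:wd} holds
for every OTS and every admissible policy.
\end{lemma}

\section{Conclusion}
\label{sec:conclusion}

We have proved the reach-avoid theorem of \cite{VKSB19} by one backward
induction, under the original assumptions and whenever the original controller
is defined. The continuous part of the argument concerns one primitive in one
box, and the discrete part uses only that runs from the initial states end in
the goal. The requirement that every event have a successor cannot be omitted.
It can be secured by pruning the product automaton, and it already holds for the
integrator design.

\appendix

\begin{proof}[Proof of Lemma~\ref{lem:int}]
Let $q=(l,m)$ be a PA state and $\sigma$ an event of $m$, so that
$l+\sigma\in L$. Let $\sigma'$ be any event of $m-\sigma$. We apply (a) to each
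coordinate. If $\sigma_i\neq0$, then $(m-\sigma)_i=0$ and so $\sigma'_i=0$. If
$\sigma_i=0$, then $\sigma_i'\in\{0,m_i\}$. Thus $\sigma+\sigma'$ is an event of
$m$, and therefore $l+\sigma+\sigma'\in L$. This shows that
$(l+\sigma,m-\sigma)$ is a PA state. By (b), a PA edge labelled $\sigma$ leads
to it from $q$, so $\sigma\in\SPA(q)$.
\end{proof}

\end{document}
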